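# Support Vectors, Risk and Consistency

Claude

*Autonomous unpublished manuscript*

### The risk of the hard-margin SVM has no universally consistent estimator

**Abstract.** The compression theory of Campi and Garatti estimates the risk of several learning algorithms consistently from the training set alone. It covers Support Vector Regression, but for the Support Vector Machine (SVM) it gives only an upper bound. We show that no method can close this gap, even asymptotically on a fixed distribution. We construct a random distribution on a compact subset of a Hilbert space, drawn once and for all, on which the risk of the hard-margin SVM keeps jumping between a vanishing value and a value above an absolute constant. Given the training set, the two cases are asymptotically as unpredictable as a fair coin. Every estimator is therefore off by a constant at half of all sample sizes, almost surely. Universal consistency also fails for the soft-margin SVM whenever its penalty parameter is unbounded, however slowly it grows.

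**Keywords:** Compression Schemes, Support Vector Machines, Risk Estimation, Universal Consistency, Lower Bounds

## 1. Introduction

Compression is one of the oldest ways to certify a learned predictor without setting data aside.

Littlestone and Warmuth (1986) showed that a classifier which fits its training set, and can be rebuilt from a few of its examples, has small risk. For compressions that are stable, or *preferent*, sharper bounds were obtained by Bousquet et al. (2020) and Hanneke and Kontorovich (2021).

Campi and Garatti (2023) turned such bounds into estimates. Under additional conditions, if $N$ examples are compressed to $k$, the risk is within $O(\sqrt{\ln(N/\delta)/N})$ of $k/N$ with probability $1-\delta$ (their Theorem 19 and Proposition 8). The difference thus tends to zero almost surely. This applies to Support Vector Regression with any kernel and any penalty, provided that the label has no atoms given the instance (their Theorem 26).

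For the SVM they obtain only the upper bound (their Theorem 22). The obstacle they identify is that an example inside the margin changes the compression even when it is correctly classified. One may hope that another compression, or a finer statistic of the training set, would restore the estimate. The least one could ask for is convergence on each fixed distribution, with no rate and no uniformity. We prove that even this is impossible.

### 1.1 Mathematical setup and notation

We identify instances with their feature vectors. An example is a pair $(x,y)\in\ell^2\times\{-1,1\}$, and $\boldsymbol S_N$ consists of the first $N$ terms of an i.i.d. sequence of examples. For a penalty $\rho\in(0,\infty)$, the SVM solves
$$\min_{w,b}\ \|w\|^2+\rho\sum_{i=1}^N\big(1-y_i(\langle w,x_i\rangle+b)\big)_+ .$$
The hard-margin SVM, $\rho=\infty$, minimizes $\|w\|^2$ subject to $y_i(\langle w,x_i\rangle+b)\ge1$. Ties in $b$ are broken by the smallest modulus. The classifier predicts $+1$ when $\langle w,x\rangle+b\ge0$. Its *risk* $\boldsymbol R_N$ is the probability of misclassifying a new example.

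An *estimator* is any sequence of measurable functions $\hat R_N$ of the training set, possibly using independent randomization.

**Definition 1.** An estimator is *universally consistent* if $\hat R_N(\boldsymbol S_N)-\boldsymbol R_N\to0$ in probability for every fixed distribution under which the SVM is almost surely defined. ⋆

We write $[M]=\{1,\dots,M\}$ and use $\|\cdot\|$ for the Euclidean norm.

### 1.2 Main contributions

**(i)** For the hard-margin SVM, Theorem 2 exhibits one distribution, chosen at random, along whose data stream the risk behaves like a sequence of coin tosses that the training set does not reveal.

**(ii)** For the soft-margin SVM, Theorem 3 rules out universal consistency for every unbounded sequence of penalties.

**(iii)** Corollaries 5 and 6 give the consequences for estimators and confidence bounds. In particular, a valid lower confidence bound must be essentially zero on distributions where the risk exceeds a constant half of the time.

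### 1.3 Relation with previous contributions

Paccagnan and Tirlea (2026) proved that the upper bound of Campi and Garatti is tight over all preferent compressions. Garatti and Campi (2026) obtained a variant with margin $O(1/\sqrt N)$. Both works concern functions of the compression size, whereas we allow any function of the data.

For nearest-neighbor rules, leave-one-out is universally consistent (Rogers and Wagner, 1978). Limits of cross-validation are studied by Kearns and Ron (1999) and Nachum et al. (2026), and limits of black-box tests by Luo and Barber (2024). Closest to us are Gastpar et al. (2023, 2024), who show that certain algorithms, including some parity learners, defeat all estimators. Their distributions are chosen for a given sample size. Our hidden bit is a real-valued relative of their parity example.

The usual way to pass from a bad distribution for each $N$ to a single bad distribution is to mix them (Devroye, 1982). The mixing weights must tend to zero, so this proves only that convergence can be slow. The difference is real: the Bayes risk has universally consistent estimators, although no rate can be guaranteed (Antos et al., 1999). Our construction instead reuses the same probability mass at every sample size.

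We borrow polynomial secret sharing from Shamir (1979), iterated product codes from Elias (1954), and the principle of $\ell_1$ error correction from Candès and Tao (2005). Our folding constraints follow Ben-Tal and Nemirovski (2001) and Yarotsky (2017). We also use theorems of Shitov (2020) and Wendel (1962), stated where needed.

### 1.4 Structure of the paper

Section 2 states the results, and Section 3 draws their consequences. The proofs are in Section 4, except for one combinatorial lemma proved in Appendix A.

## 2. New impossibility results for risk estimation

**Theorem 2.** *There exist a constant $c>0$, a compact convex subset $\mathcal X$ of the unit ball of $\ell^2$, and a random distribution $\boldsymbol P$ on $\mathcal X\times\{-1,1\}$ with the following properties. Draw $\boldsymbol P$ once, draw all examples independently from it, and take $\rho=\infty$. Let $\boldsymbol B_N=\mathbb 1\{\boldsymbol R_N\ge c\}$.*

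*(a) Almost surely, every $\boldsymbol S_N$ is linearly separable, and for all large $N$ either $\boldsymbol R_N\le(\ln N)^6/N$ or $\boldsymbol R_N\ge c$.*

*(b) For every sequence of statistics $T_N$ with values in $[0,1]$, the variables $\boldsymbol Y_N=T_N(\boldsymbol S_N)(\boldsymbol B_N-\frac12)$ satisfy*
$$\mathbb E\,\boldsymbol Y_N\to0,\qquad \frac1{\bar N}\sum_{N\le\bar N}\boldsymbol Y_N\to0\quad\text{almost surely.}$$

The proof is given in Section 4.5.

Taking $T_N=1$ shows that the risk is large at half of the sample sizes. More generally, let $T_N$ mark the training sets that some diagnostic judges to be safe. If it marks a positive fraction of the sample sizes, the risk is still large at half of the marked ones.

**Theorem 3.** *Let $\rho_N\in(0,\infty)$ be any unbounded deterministic sequence, and train the SVM on $\boldsymbol S_N$ with penalty $\rho_N$. For every estimator there is a distribution, with instances in the unit ball of $\ell^2$, such that*
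$$\limsup_{N\to\infty}\ \mathbb P\big\{|\hat R_N(\boldsymbol S_N)-\boldsymbol R_N|\ge c/3\big\}\ge\tfrac12 .$$

The proof is given in Section 4.6.

**Remark 4 (scope).** The feature space must have infinite dimension, since otherwise the training error is universally consistent. The input space can be an interval. By the Hahn–Mazurkiewicz theorem there is a continuous surjection $\varphi:[0,1]\to\mathcal X$. Replacing $x$ by $\min\varphi^{-1}(x)$ gives Theorem 2 for one continuous kernel on $[0,1]$.

The constant $c$ is very small, and the kernel is built for the purpose. We do not settle universal consistency for bounded $\rho_N$, or for a prescribed kernel such as the Gaussian. ⋆

## 3. Consequences for risk certification

**Corollary 5.** *Fix an estimator. For almost every value of $\boldsymbol P$ in Theorem 2, almost surely,*
$$\liminf_{\bar N\to\infty}\frac1{\bar N}\,\#\big\{N\le\bar N:\ |\hat R_N(\boldsymbol S_N)-\boldsymbol R_N|\ge c/3\big\}\ge\tfrac12 .$$

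**Proof.** Let $T_N=\mathbb 1\{\hat R_N\ge c/2\}$. By (a), for large $N$ the error is at least $c/3$ whenever $T_N\ne\boldsymbol B_N$. Moreover,
$$\mathbb 1\{T_N\ne\boldsymbol B_N\}=\tfrac12+(1-T_N)(\boldsymbol B_N-\tfrac12)-T_N(\boldsymbol B_N-\tfrac12).\tag{1}$$
Apply (b) and Fubini's theorem. ⋆

A single distribution therefore defeats any countable collection of estimators, such as leave-one-out, the bootstrap and $k/N$ together.

**Corollary 6.** *Suppose that statistics $\underline R_N,\overline R_N$ satisfy $\limsup_N\mathbb P\{\boldsymbol R_N\notin[\underline R_N,\overline R_N]\}\le\delta$ for each fixed value of $\boldsymbol P$. Then, for almost every such value and every $\varepsilon>0$,*
$$\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{N\le\bar N}\mathbb P\{\underline R_N\ge\varepsilon\}\le2\delta,\qquad
\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{N\le\bar N}\mathbb P\{\overline R_N<c\}\le2\delta .$$

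**Proof.** It suffices to consider rational $\varepsilon$. With $T_N=\mathbb 1\{\underline R_N\ge\varepsilon\}$, the interval fails at all large $N$ for which $T_N(1-\boldsymbol B_N)=1$. By (b), the averages of $T_N(1-\boldsymbol B_N)$ and $T_N/2$ differ by $o(1)$. Take expectations. For the second claim, use $T_N=\mathbb 1\{\overline R_N<c\}$ and $T_N\boldsymbol B_N$. ⋆

**Remark 7 (the role of test data).** Campi and Garatti (2023, Remark 21) observe that a test set adds little when their two-sided bounds apply. For the SVM it can be indispensable. A test set of $O(\ln(1/\delta))$ examples separates the two cases of Theorem 2, while an arbitrarily large training set does not.

Their assumption of non-concentrated mass does not help. It can be met by appending to each instance an independent uniform coordinate that the feature map ignores, which only supplies the estimator with randomization. ⋆

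## 4. Proofs

### 4.1 A brief overview of the proofs

Take a random polynomial whose coefficients decay very fast. The error in interpolating it at $n$ points is governed by its coefficient of degree $n$, about which the $n$ observed values say almost nothing. This is the hidden bit (Section 4.2).

We next make a quadratic program with sampled constraints perform the interpolation. It must use every observed value, since any value left over could serve as a test example. Yet a constant fraction of its auxiliary constraints is never sampled. A product code makes the program tolerate these losses (Sections 4.3 and 4.4).

One such program works for sample sizes between $m$ and $8m$. To obtain a single distribution, we let one example carry a constraint from each of infinitely many programs. Future programs are too expensive for the SVM to use. Past programs are switched off by further examples, which become effective when a coupon collection is complete (Section 4.5).

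From here on we drop boldface.

### 4.2 A hidden bit in polynomial interpolation

For $J\subset[M]$, let $\Pi_J(x)=\prod_{j\in J}(x-j)$.

**Lemma 8.** *Let $2\le M\le m$. There exist a Euclidean norm $\|\cdot\|_*$ on $\mathbb R^M$, a geometric sequence $\tau_0>\dots>\tau_M>0$, and a random **secret** with finitely many values, consisting of $v\in\mathbb R^M$ and bits $\sigma_0,\dots,\sigma_{M-1}$, such that the following holds. Let $J\subset[M]$ have size $1\le n<M$, and let $\hat v$ minimize $\|\cdot\|_*$ among the vectors equal to $v$ on $J$.*

*(a) For $j\notin J$, the number $\hat v_j+\tau_n-v_j$ is negative if $\sigma_n=1$ and $\Pi_J(j)>0$, and positive otherwise.*

*(b) For every function $F$ with $|F|\le1$,*
$$\big|\mathbb E\big[F(v_J,\sigma_0,\dots,\sigma_{n-1})(\sigma_n-\tfrac12)\big]\big|\le1/m .$$

**Proof.** Let $Z$ be a large integer. Implied constants depend only on $M$. Take independent fair bits $\sigma_i$ and put $Z_i=Z^{3(M-i)+2\sigma_i}$. Given the bits, take independent $\beta_i$ uniform on $\{Z_i+1,\dots,2Z_i\}$. Define
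$$V(x)=\sum_{i=0}^{M-1}\beta_ix^i,\qquad v_j=V(j),\qquad \tau_n=Z^{3(M-n)+1}.$$
Let $V_J$ be the remainder of $V$ modulo $\Pi_J$, and put $T=Z^{3(M-n)}$.

Since $\beta_i\le2T/Z$ for $i>n$,
$$V(j)-V_J(j)=\Pi_J(j)\big(\beta_n+O(T/Z)\big).$$
If $\sigma_n=0$, this is $O(T)$. If $\sigma_n=1$ and $j\notin J$, it has the sign of $\Pi_J(j)$ and modulus at least $Z^2T/2$. As $\tau_n=ZT$, (a) holds with $V_J(j)$ in place of $\hat v_j$.

The coefficients of $V_J$ are $\beta_0,\dots,\beta_{n-1}$, shifted by integers of size $O(Z^2T)$ that depend only on $(\beta_i)_{i\ge n}$. For $i<n$ we have $Z_i\ge Z^3T$. Conditionally on the bits and on $(\beta_i)_{i\ge n}$, removing the shifts therefore changes the law by $O(1/Z)$ in total variation. Without the shifts, the coefficients and $\sigma_0,\dots,\sigma_{n-1}$ are jointly independent of $\sigma_n$. Since $V_J$ determines $v_J$, (b) follows for large $Z$.

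Finally, identify a vector with its interpolating polynomial $\sum_{i<M}c_ix^i$, and let its squared norm be $\sum_iK^ic_i^2$. With $Z$ fixed, comparison with $V_J$ gives $\|\hat v\|_*^2=O(K^{n-1})$. As $K\to\infty$, the coefficients of $\hat v$ of degree at least $n$ tend to zero, so $\hat v_j\to V_J(j)$. There are finitely many cases, so one large $K$ gives (a). ⋆

### 4.3 Rounding with unreliable constraints

Call $M$ *admissible* if $M=M_1\cdots M_L$, where $M_\ell=2^\ell$ for $\ell<L$ and $2^L\le M_L<2^{2L+1}$. Every interval $[x/2,x]$ with $x\ge2$ contains an admissible integer: take the largest $L$ with $2^{L(L+1)/2}\le x$, and then the largest $M_L$ with $M\le x$. Note that $L\ge\sqrt{2\log_2M}-2$.

Identify the *cells* $1,\dots,M$ with $\prod_\ell[M_\ell]$. A *box* is an element $g$ of $\prod_\ell\{0,\dots,M_\ell\}$. It contains the cells that agree with $g$ in all nonzero coordinates of $g$. Let $|g|$ be their number, let $e(g)$ be the sum of a vector $e\in\mathbb R^M$ over them, and put $d_g=\lfloor\log_2|g|\rfloor+1$. Then
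$$\sum_g\sqrt{|g|}=\prod_\ell(M_\ell+\sqrt{M_\ell})\le12M,\qquad\text{so}\qquad\sum_gd_g^3=O(M).\tag{2}$$

For real variables $x,t,s_0,\dots,s_d$, consider the $2d+2$ *folding constraints*
$$s_d\ge\pm x,\qquad s_{i-1}\ge\pm(s_i-2^{i-1}t),\quad i=1,\dots,d,$$
and the quadratic form
$$\Gamma_d(x,s,t)=s_0^2+s_0t+\sum_{i=1}^d\big[s_i^2+(i+1)(2^is_it-4^{i-1}t^2)\big]-(d+2)x^2 .$$
Give each box its own variables $s_g$ and its own constraints, with $d=d_g$ and $x=e(g)$. For a set $W$ of these constraints, define
$$\Psi_W(e)=\min_s\ \sum_g\Gamma_{d_g}(e(g),s_g,1),$$
where only the constraints in $W$ are imposed, with $t=1$. Call $W$ *sound* if, for every $W'\supseteq W$,
$$\Psi_{W'}(\chi+e)\ge\Psi_{W'}(\chi)+\tfrac14\|e\|_1\qquad\text{for all }\chi\in\{0,1\}^M,\ \|e\|_1\le\tfrac14 .\tag{3}$$

**Lemma 9.** *Perform $m$ independent trials. Each produces at most one constraint, and produces any given constraint of box $g$ with probability $1000d_g^2/m$. The set produced is sound with probability at least $1-(L+1)2^{-L}$.*

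The proof is in Appendix A.

### 4.4 A quadratic program that interpolates

Write $U=(u,h)\in\mathbb R^{D-1}\times\mathbb R$. Given vectors $z_\alpha\in\mathbb R^D$, $\alpha\in A$, and a set $W\subseteq A$, let $U(W)$ solve
$$\min\ \|U\|^2\quad\text{subject to}\quad h\ge1,\qquad\langle z_\alpha,U\rangle\ge0\ \ (\alpha\in W).\tag{4}$$
By homogeneity, $h=1$ at the solution. The *score* of $\alpha\in A$ is $1+\langle z_\alpha,U(W)\rangle$.

**Proposition 10.** *There is $c>0$ such that, for every large $m$, there exist $M\le m$, a secret as in Lemma 8, a finite set $A\supset[M]$, probabilities $p_\alpha$ with sum $1/4$, and vectors $z_\alpha\in\mathbb R^D$ with the following properties. We have $D\le m/64$ and $\|z_\alpha\|\le2$, and (4) is always feasible. For a cell $j$, the vector $z_j$ is a function of $v_j$. The other vectors are deterministic.*

*Perform independent trials, each producing $\alpha$ with probability $p_\alpha$ and nothing with probability $3/4$. Let $W_N$ be the set produced by the first $N$, and let $n_N=|W_N\cap[M]|$. On an event determined by the trials, of probability at least $1-2^{-\sqrt{\log_2m}}$, the following hold for all secrets and all $N\in[m,8m]$.*

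*(a) We have $1\le n_N<M$, and no score under $W_N$ is zero. The sum of $p_\alpha$ over the negative scores is $0$ if $\sigma_{n_N}=0$, and at least $c$ if $\sigma_{n_N}=1$.*

*(b) $n_{N'}<n_N$ whenever $N'\le N-\sqrt m$.*

*(c) The constraints $\alpha\in W_N$ in (4) admit Lagrange multipliers $\mu_\alpha\le3$.*

**Proof.** *Step 1: the program.* Let $M$ be admissible; its value is fixed in Step 4. Let $\tau(\cdot)$ interpolate $\tau_0,\dots,\tau_M$ piecewise linearly.

Shitov (2020) proved that every convex polygon with $n$ vertices is a linear projection of a polytope with at most $147n^{2/3}$ facets. Hence the polygon with vertices $(i,\tau_i)$ is the image, under an affine map $(\phi_1,\phi_2)$, of a full-dimensional polytope $Q$ whose dimension and number of facets are $O(M^{2/3})$.

The variables are $a,r\in\mathbb R^M$, $s=(s_g)$, $t\in\mathbb R$, and $q$ in the ambient space of $Q$. Put $\tilde a=\mathbf 1-a+r$. The cost is
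$$f=\|a\|^2+\kappa\Big[\sum_g\Gamma_{d_g}(\tilde a(g),s_g,t)+H(t-2)^2+\epsilon^{-1/2}\|r\|_*^2+\epsilon^2\|q\|^2\Big].$$
There are three kinds of constraints:

- *cell constraints:* $a_j-1-\epsilon v_j\ge0$, for $j\in[M]$;
- *folding constraints* for every box $g$, with $x=\tilde a(g)$;
- *threshold constraints:* the facet inequalities of $Q$ multiplied by $\epsilon$, together with $\epsilon(\sum_ja_j-\phi_1(q))\ge0$ and $1-t-\epsilon\phi_2(q)\ge0$.

They are jointly feasible: take $a$ large, $q\in Q$, $t$ small, and then choose the coordinates of each $s_g$ in turn.

We choose first $H$ large, then $\kappa$ small, then $\epsilon$ small. There are finitely many secrets and sets of constraints, so one choice serves all of them. The quadratic part of $\sum_g\Gamma_{d_g}$ is at least $\frac12\|s\|^2-C(t^2+\|a\|^2+\|r\|^2)$ for some $C=C(M)$. Thus the quadratic part of $f$ is at least
$$\tfrac12\|a\|^2+\tfrac\kappa2\|(r,s,t,\epsilon q)\|^2,\tag{5}$$
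and $f$ is strictly convex. We also require $H\ge1+|\Psi_W(\chi)|$ for all $W$ and all $\chi\in\{0,1\}^M$.

*Step 2: its solution.* Impose all threshold constraints, a sound set of folding constraints with function $\Psi$, and the cell constraints in $J$, where $1\le n=|J|<M$. We show that, as $\epsilon\to0$, the minimizer satisfies
$$a_j=\epsilon\big(\hat v_j+\tau_n+o(1)\big),\qquad j\notin J.\tag{6}$$
In this step, implied constants may depend on everything except $\epsilon$.

Let $\chi$ be the indicator of $[M]\setminus J$ and put $e=\tilde a-t\chi$, so that
$$a=(\mathbf 1-\chi)+(1-t)\chi+r-e.\tag{7}$$
The function $\vartheta(t)=t^2\Psi(\chi)+H(t-2)^2$ satisfies $\vartheta'\le-1$ on $[0,1]$.

Define a comparison point by $e=0$, $r=\epsilon\hat v$ and $t=\bar t:=1-\epsilon\tau_n-\epsilon^{7/4}$. Take $s$ optimal, and take $q\in Q$ with image $(\sum a_j,\tau(\sum a_j))$. Since $\sum a_j=n+O(\epsilon)$, this point is feasible. Call its cost $\bar f$.

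Consider any feasible point with $f\le\bar f$ in the region $\|e\|_1\le1/8$, $t\ge1/2$. Feasibility gives $t\le1$. By homogeneity and (3),
$$\sum_g\Gamma_{d_g}\ge t^2\Psi(\chi+e/t)\ge t^2\Psi(\chi)+\tfrac18\|e\|_1 .$$
Let $\Delta=\sum_{j\in J}(a_j-1-\epsilon v_j)$, a sum of nonnegative terms. Then $\|a\|^2\ge\sum_{j\in J}(1+\epsilon v_j)^2+\Delta$. Comparing costs gives
$$\frac\Delta\kappa+\frac{\|e\|_1}8+\vartheta(t)-\vartheta(\bar t)+\epsilon^{-1/2}\|r\|_*^2\le\epsilon^{3/2}\|\hat v\|_*^2+O(\epsilon^2).\tag{8}$$

We use (8) twice. First, $\vartheta(t)-\vartheta(\bar t)\ge1-t-O(\epsilon)$. Hence $e$ and $1-t$ are $O(\epsilon)$, and $r=O(\epsilon^{3/4})$. The convex set of feasible points with $f\le\bar f$ therefore avoids the boundary of the region. It contains the comparison point, so it lies inside the region. In particular, (8) holds at the minimizer.

Second, (7) now gives $\sum a_j=n+O(\epsilon^{3/4})$. The threshold constraints imply
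$$t\le1-\epsilon\tau\big(\textstyle\sum_j a_j\big)=\bar t+O(\epsilon^{7/4}),$$
so $\vartheta(t)-\vartheta(\bar t)\ge|t-\bar t|-O(\epsilon^{7/4})$. By (8), the quantities $\Delta$, $e$ and $t-\bar t$ are $O(\epsilon^{3/2})$, and $\|r/\epsilon\|_*^2\le\|\hat v\|_*^2+o(1)$.

For $j\in J$, (7) gives $r_j/\epsilon\to v_j$. Uniqueness of the minimum-norm interpolant yields $r/\epsilon\to\hat v$, and (6) follows from (7).

*Step 3: normalization.* In this step, implied constants are independent of $\kappa$ and $\epsilon$, with $\epsilon$ small in terms of $\kappa$. Call the folding and threshold constraints *auxiliary*. In the coordinates $(a,r,s,t,\epsilon q)$ their coefficients are $O(1)$. The minimizer in Step 2 is also $O(1)$, because the optimal $s$ is a continuous function of $(\tilde a,t)$ that does not involve $\kappa$.

Modify that minimizer as follows. Move $q$ to a fixed interior point of $Q$ with $\phi_1(q)<1/2$. Set $t=1-\epsilon(\tau_0+1)$, and raise the coordinates of each $s_g$ in turn by $O(\epsilon)$. This gives every imposed auxiliary constraint a slack of order at least $\epsilon$, at an extra cost $O(\kappa\epsilon)$.

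The original point minimizes the Lagrangian, so the sum of multipliers times slacks is at most this extra cost. The auxiliary multipliers are therefore $O(\kappa)$. Stationarity in $a_j$ shows that the multiplier of cell $j\in J$ is $2a_j+O(\kappa)\le3$.

The linear part of $f$ has coefficients $O(\kappa)$. By (5), the unconstrained minimizer of $f$ is $O(1)$ and has $a=O(\sqrt\kappa)$. Choose affine coordinates $u$ in which $f=\|u\|^2+\text{constant}$. They do not depend on the secret. Multiply the auxiliary constraints by $\kappa^{3/4}$, and write each constraint function as $\langle z_\alpha,(u,1)\rangle$.

By (5), cells have $\|z_j\|^2\le3+o(1)$ as $\kappa\to0$. Auxiliary constraints have norms and multipliers $O(\kappa^{1/4})$, and scores $1+O(\kappa^{3/4})$. Cells in $J$ have scores at least $1$. By (6), a cell $j\notin J$ has score
$$a_j-\epsilon v_j=\epsilon\big(\hat v_j+\tau_n-v_j+o(1)\big),$$
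whose sign is given by Lemma 8(a).

*Step 4: sampling.* Give weight $1$ to each cell, $1000d_g^2$ to each folding constraint of box $g$, and $M^{1/4}$ to each threshold constraint. By (2), the total weight and the dimension $D$ are at most $C_0M$, for an absolute $C_0\ge1$.

Choose $M$ admissible in $[m/(128C_0),m/(64C_0)]$. Let $p_\alpha$ be the weight divided by $m$, and add a null constraint $z_\alpha=0$ to bring the sum to $1/4$. Put $c=e^{-18}/(128C_0)$.

The first $m$ trials produce a sound set and all threshold constraints, except with probability at most $(L+1)2^{-L}+e^{-\Omega(m^{1/4})}$.

Call the triple of cells $3i-2,3i-1,3i$ *useful* if its middle cell appears by time $m$ and its outer cells do not appear by time $8m$. This has probability $e^{-16}(1-e^{-1})+o(1)$. Changing one trial changes the number of useful triples by at most two. By the bounded differences inequality, there are at least $e^{-18}M\ge cm$ useful triples, except with probability $e^{-\Omega(m)}$.

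For $N\in[m,8m]$ and $J=W_N\cap[M]$, the polynomial $\Pi_J$ has opposite signs at the outer cells of each useful triple. Together with Step 3, this proves (a) and (c).

While $cm$ cells remain unseen, each trial produces a new cell with probability at least $c$. A union bound proves (b), except with probability $8m\,e^{-c\sqrt m}$. Since $L\ge\sqrt{2\log_2M}-2$, the failure probabilities sum to at most $2^{-\sqrt{\log_2m}}$ for large $m$. ⋆

### 4.5 Proof of Theorem 2

**The distribution.** Fix a large $k_0$. For each $k\ge k_0$, apply Proposition 10 with $m=2^k$, and call the result *block $k$*. The blocks have independent secrets, which are the only randomness in $P$.

Block $k$ has variables $U_k=(u_k,h_k)\in\mathbb R^{D_k}$ and additional variables $\zeta_k\in\mathbb R^{k^4}$. Write
$$w=\big(w_0,(\Lambda_kU_k,\Lambda_k\nu_k\zeta_k)_{k\ge k_0}\big),$$
with scale factors chosen below. We specify an instance $x$ by the linear form $\langle w,x\rangle$.

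| Type | Probability | Label | $\langle w,x\rangle$ |
|---|---|---|---|
| main | $1/4$ | $+1$ | $\sum_k\langle z^{(k)}_{\alpha_k},U_k\rangle$ |
| driver | $1/4$ | $-1$ | $-2\sum_kh_k$ |
| eraser | $1/4$ | $+1$ | $\sum_k\eta_k\big(\sum_i\zeta_{k,i}+\langle\xi_k,U_k\rangle\big)$ |
| clock $(k,i)$, $i\le k^4$ | $2^{-k}\ln k$ | $+1$ | $-\zeta_{k,i}$ |
| anchor $k$ | $k2^{-k}$ | $-1$ | $-\gamma_kw_0$ |
| origin | the rest | $+1$ | $0$ |

In a main example, the $\alpha_k$ are independent with probabilities $4p^{(k)}_\alpha$. Each example is thus one trial for each block. In an eraser, the $\xi_k$ are independent and uniform on $[-1,1]^{D_k}$. Let $\mathcal I$ record the types, indices and vectors $\xi_k$ of the whole stream. It is independent of the secrets.

**Events that hold for all large $k$.** Put $m=2^k$. The following events are determined by $\mathcal I$ and have summable failure probabilities.

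1. The event of Proposition 10 holds for block $k$.
2. The origin, the driver and anchor $k$ appear by time $m$.
3. Some clock of block $k$ is missing at time $2m$, and none is missing at time $8m$.
4. The convex hull of the vectors $(\xi_j)_{j<k}$ from the erasers seen by time $m$ contains the cube of half-side $\theta_k$ centered at zero. Here $\theta_k\in(0,1]$ is deterministic.

The first two claims are immediate. For the third, the number of clocks missing at time $2m$ has mean asymptotic to $k^2$. By negative correlation its variance is at most its mean, so it is zero with probability $O(k^{-2})$. At time $8m$ the mean is at most $k^{-4}$.

For the fourth, we use Wendel's (1962) theorem: $n$ independent points from a density on $\mathbb R^D$ symmetric about zero lie in a common half-space through zero with probability $2^{1-n}\sum_{i<D}\binom{n-1}i$. Here the dimension is at most $m/64$, and there are at least $m/8$ erasers except with probability $e^{-\Omega(m)}$. Zero is therefore interior to the hull except with probability $e^{-\Omega(m)}$. Choose $\theta_k$ so that event 4 fails with probability at most $2^{-k}$.

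By Borel–Cantelli, almost surely all four events hold for all large $k$.

**The scale factors.** By finiteness, compactness and uniqueness in (4), there is $\delta_k\in(0,1/2)$ with the following property. For every secret and every $W$ in block $k$ having no zero score, if
$$h\ge1-\delta_k,\qquad\langle z_\alpha,U\rangle\ge-\delta_k\ \ (\alpha\in W),\qquad\|U\|^2\le\|U(W)\|^2+\delta_k,\tag{9}$$
then, for every $\alpha$, the number $1+\langle z_\alpha,U\rangle$ has the sign of the score and modulus greater than $\delta_k$.

Let $C_k\ge1$ bound all $\|U(W)\|_1$ in block $k$, and put $\nu_k=\sqrt{\delta_k}/C_k$. Write $\ell_k=\|U_k\|_1+\|\zeta_k\|_1$, and choose $E_k\ge1$ so that always
$$\ell_k\le E_k\big(\|U_k\|^2+\nu_k^2\|\zeta_k\|^2\big)^{1/2}.$$
Starting from $\eta_{k_0-1}=\gamma_{k_0-1}=1$, define recursively
$$\varepsilon_k=\frac{\delta_k\theta_k\eta_{k-1}}{16},\qquad\eta_k=\frac{\varepsilon_k}{2^kC_kE_k},$$
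$$\Lambda_k=2^{k+1}E_k\max\Big\{1,\ \max_{j<k}\frac{C_j\Lambda_j}{\varepsilon_j}\Big\},\qquad\gamma_k=\min\Big\{\frac{\gamma_{k-1}}2,\ \frac{\sqrt{\varepsilon_k}}{C_k\Lambda_k}\Big\}.$$
None of these numbers depends on the secrets.

Block $k$ contributes at most $2\ell_k$ in modulus to any form in the table. All instances therefore lie in the compact convex set $\mathcal X$ defined by $|x_0|\le1/2$ and by block $k$ having norm at most $2^{-k}$ for every $k$.

**The SVM runs one block at a time.** At time $N$, let $k=k(N)$ be the first block with a missing clock. This index is nondecreasing and tends to infinity. For large $N$, event 3 for blocks $k-1$ and $k$ gives
$$2^k<N<8\cdot2^k .$$
Let $W$ be the set of sampled constraints of block $k$, and put $U^*=U(W)$. Let $\gamma$ be the smallest $\gamma_j$ among the sampled anchors, or $1$ if there are none.

Set $b=1$, $w_0=2/\gamma$, $U_k=U^*$, and $\zeta_{k,i}=\|U^*\|_1$ for one missing clock. Set all other variables to zero. This point satisfies every sampled constraint, so every finite sample is separable.

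Now let $N$ be large and consider the SVM solution. The origin forces $b\ge1$. The anchors force $w_0\ge(1+b)/\gamma$, with $\gamma\le\gamma_k$. Comparison with the feasible point gives
$$\frac{4(b-1)}{\gamma^2}+\sum_j\Lambda_j^2\big(\|U_j\|^2+\nu_j^2\|\zeta_j\|^2\big)\le\Lambda_k^2\big(\|U^*\|^2+\delta_k\big)\le4C_k^2\Lambda_k^2.\tag{10}$$
By the choice of scales,
$$0\le b-1\le\varepsilon_k,\qquad\eta_k\ell_k\le\varepsilon_k,\qquad\sum_{j>k}\ell_j\le\varepsilon_k.\tag{11}$$

It remains to control the past blocks. For $j<k$ all clocks are present, so $\zeta_{j,i}\le b-1\le\varepsilon_k$. Consequently $\sum_i\zeta_{j,i}\le2j^4\varepsilon_k-\|\zeta_j\|_1$. Also $\sum_j2j^4\eta_j\le1$, since $k_0$ is large. With (11), each sampled eraser therefore implies
$$\sum_{j<k}\eta_j\big(\|\zeta_j\|_1-\langle\xi_j,U_j\rangle\big)\le4\varepsilon_k .$$
This inequality extends to the convex hull in event 4. Taking $\xi_j=-\theta_k\operatorname{sign}(U_j)$ coordinatewise gives $\theta_k\eta_{k-1}\sum_{j<k}\ell_j\le4\varepsilon_k$. Hence $\sum_{j<k}\ell_j\le\delta_k/4$, and
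$$(b-1)+2\sum_{j\ne k}\ell_j\le\delta_k.\tag{12}$$

By (12), on every main instance the value $\langle w,x\rangle+b$ is within $\delta_k$ of $1+\langle z^{(k)}_{\alpha_k},U_k\rangle$. The driver forces $\sum_jh_j\ge1$. These facts and (10) show that $U_k$ satisfies (9). A new main example is thus misclassified exactly when its index in block $k$ has a negative score.

Every new eraser is classified correctly, since its value is at least $1-\delta_k-\varepsilon_k>0$. The only other possible errors are clocks and anchors with block index at least $k$, whose total probability is $O(k^52^{-k})$.

Proposition 10(a) now proves part (a). It also shows that, for $N\ge N_0(\mathcal I)$ and all values of the secrets,
$$B_N=\sigma^{(k)}_n,\tag{13}$$
where $k=k(N)$ and $n$ is the number of sampled cells of block $k$.

**Unpredictability.** Condition on $\mathcal I$ and on any randomization of the statistics. Then $k(N)$ and the sets of sampled cells are deterministic.

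Fix $N\ge N_0$, and let $J$ be the set of sampled cells of block $k=k(N)$. The training set depends on the secret of this block only through $v_J$. Conditioning also on the other secrets, Lemma 8(b) and (13) give $|\mathbb EY_N|\le2^{-k}\le8/N$. Bounded convergence gives the first claim of (b).

Next let $N_0\le N'\le N-\sqrt N$. By Proposition 10(b), the bit $B_{N'}$ either belongs to an earlier block or is one of $\sigma^{(k)}_0,\dots,\sigma^{(k)}_{n-1}$. Lemma 8(b), applied to $F=Y_{N'}T_N(S_N)$, gives $|\mathbb E[Y_{N'}Y_N]|\le8/N$. It follows that
$$\mathbb E\Big(\sum_{N\le\bar N}Y_N\Big)^2=O(\bar N^{3/2}).$$
Chebyshev's inequality and Borel–Cantelli give almost sure convergence of the averages along $\bar N=i^4$. Since $|Y_N|\le1$ and $(i+1)^4/i^4\to1$, convergence holds along all integers. ⋆

### 4.6 Proof of Theorem 3

We use blocks $k=1,2,\dots$ from Proposition 10 at sizes $m_1<m_2<\cdots$, with independent secrets. Write $w=(w_0,(\Lambda_kU_k)_k)$.

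Main examples and the driver are as before, and there are no clocks. Anchor $k$ has probability $\pi_k$, where $\pi_1=1/16$ and $\pi_{k+1}=\pi_k/m_k^2$. The erasers of block $k$ are now $2D_k$ equally likely atoms, with label $+1$, forms $\pm U_{k,i}$, and total probability $\pi_{k+1}$. The origin takes the remaining probability.

At stage $k$, first choose $\Lambda_k\ge2^{k+2}$, increasing in $k$ and large enough for the earlier stages, as specified below. Put
$$K_k=14\Lambda_k^2\Big(1+\sum_{j<k}D_j\Big).$$
The origin, the driver, anchor $k$ and the erasers of earlier blocks all have probability at least some $\pi'_k>0$ that does not depend on $m_k$. Choose $m_k$ so large that each of them appears at least $\pi'_km_k/2$ times among $m_k$ examples, except with probability $1/k$. Since the penalties are unbounded, we can also require
$$\rho_{m_k}>4K_k/\pi'_k.\tag{14}$$
Set $\gamma_k=2/\sqrt{K_km_k}$. This sequence decreases, and all instances lie in the unit ball.

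Let $N=m_k$. With probability tending to one, the counts above hold, the event of Proposition 10 holds, and the sample contains no later anchor and no eraser of a block $j\ge k$. This event does not depend on the secrets, and we work on it.

First delete from all instances the coordinates of blocks $j>k$. We claim that the SVM solution is
$$b=1,\qquad w_0=2/\gamma_k,\qquad U_k=U(W_N),\qquad U_j=0\quad(j<k).$$
This point satisfies all constraints without slack variables. We verify optimality by assigning multipliers to tight constraints.

- For each $\alpha\in W_N$, give $\Lambda_k^2\mu_\alpha\le3\Lambda_k^2$ to one main example carrying $\alpha$.
- Give the driver a total of $\Lambda_k^2\mu_0/2$, where $\mu_0\le2+6N$ is the multiplier of $h\ge1$ in (4). This gives stationarity in $U_k$.
- These multipliers leave a residual of at most $14\Lambda_k^2N$ in each coordinate of an earlier block. Cancel it with the eraser of the appropriate sign.
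- Give anchor $k$ a total of $4/\gamma_k^2=K_kN$. This gives stationarity in $w_0$.
- Stationarity in $b$ then assigns the origin a total in $(0,2K_kN]$.

Spread each total evenly over the copies of its atom. By (14), every multiplier is less than $\rho_N$, which proves the claim. The solution is unique: $w$ is unique by strict convexity, and the multiplier of the origin, lying in $(0,\rho_N)$, forces $b=1$.

Now restore the later blocks, which have norm at most $\delta=\sum_{j>k}2/\Lambda_j$ in every instance. The solution has $\|w\|^2\le\rho_NN$, so these blocks change each value $\langle w,x\rangle$ by at most $\delta\sqrt{\rho_NN}$. As $\delta\to0$, the truncated solution thus nearly minimizes the finite-dimensional convex objective just considered, and it converges to the unique minimizer.

There are finitely many truncated samples, and no score is zero. Taking the later $\Lambda_j$ large enough therefore preserves the classification of all examples other than the excluded anchors and erasers. Those have total probability at most $1/N$.

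Hence, with probability tending to one, $R_N\le1/N$ when the current hidden bit is $0$, and $R_N\ge c$ when it is $1$. By Lemma 8(b) and (1), any estimator errs by at least $c/3$ at time $m_k$ with probability at least $\frac12-o(1)$, averaged over the secrets. The reverse Fatou lemma gives a fixed value of the secrets for which the limit superior is at least $1/2$. ⋆

## Appendix A. Proof of Lemma 9

**One box.** Let $\omega(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Let $F_d(x)$ be the minimum of $\Gamma_d(x,s,1)+(d+2)x^2$ under all folding constraints. It is convex in $x$. We claim that
$$F_d(x)=(d+2)x^2+\omega(x),\qquad|x|\le2^d .$$
For $d=0$, we have $F_0(x)=x^2+|x|$, as required. For $d\ge1$, we have $F_d(x)=\min_{s\ge|x|}G(s)$, where
$$G(s)=s^2+(d+1)(2^ds-4^{d-1})+F_{d-1}(s-2^{d-1}).$$
By induction, $G(s)=(d+2)s^2+\omega(s)$ on $[0,2^d]$. This is increasing, because $s^2+\omega(s)$ interpolates $s^2$ linearly between integers. By convexity, $G$ increases on $[0,\infty)$, which proves the claim.

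Call a box *intact* if all its constraints are present, and *broken* otherwise. Since $|g|\le2^{d_g}-1$, an intact box contributes at least $\frac34|e(g)|$ to $\Psi_W(\chi+e)-\Psi_W(\chi)$ when $\|e\|_1\le1/4$.

For a broken box, the minimum defining $F_d$ is still convex in $x$. On $[-2^d,2^d]$ it is at most $(d+2)4^d$. Completing squares shows that it is at least $-(d+1)(d+2)4^d$. It is therefore $2(d+2)^24^d$-Lipschitz on $|x|\le2^d-\frac12$. After subtracting $(d+2)x^2$, the Lipschitz constant is at most $3(d+2)^24^d\le2^{7d}-1$. Thus
$$\Psi_W(\chi+e)-\Psi_W(\chi)\ge\frac34\sum_g|e(g)|-\sum_gf_g|e(g)|,\qquad f_g=2^{7d_g}\mathbb 1\{g\text{ broken}\}.\tag{15}$$

**Reduction to trees.** A *slice of level $j$* is a set of boxes obtained by fixing coordinates $j+1,\dots,L$. A *tree* in a slice of level $0$ is its only box. A tree in a slice of level $j$ is the union of two trees lying in distinct subslices of level $j-1$. We claim that, in every slice,
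$$\sum_gf_g|e(g)|\le\lambda\sum_g|e(g)|,\tag{16}$$
where $\lambda$ is the largest average of $f$ over a tree in that slice.

The array $e(g)$ on the subslice $g_j=0$ is the entrywise sum of the arrays on the other subslices. Each subslice therefore carries at most half of the total $\ell_1$ norm. If $\lambda'\ge\lambda''$ are the two largest constants among the subslices, induction bounds the left side of (16) by $\frac12(\lambda'+\lambda'')\sum_g|e(g)|$. This proves the claim.

Cells are boxes, so $\sum_g|e(g)|\ge\|e\|_1$. Adding constraints can only decrease $f$. By (15) and (16), it suffices to show that $f$ has average at most $1/2$ on every tree of level $L$.

**Counting broken boxes.** Any given set of boxes is entirely broken with probability at most
$$\prod_g4d_ge^{-1000d_g^2}\le\prod_g8^{-400d_g^2},$$
by a union bound over the choice of one missing constraint per box. Fix $d\ge1$ and put $j=20d$, so that the factor for $d_g=d$ is $8^{-j^2}$.

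Suppose first that $j\le L$. A tree meets $\mu=2^{L-j}$ slices of level $j$. Since $M_\ell+1\le8^\ell$, each has at most $8^{j^2}$ boxes. The number of possible families of such slices is at most
$$\prod_{\ell=j+1}^L8^{2\ell2^{L-\ell}}\le8^{2\mu(j+2)}\le2^{9\mu j}.$$
A given family contains at least $r=10\mu j$ broken boxes with $d_g=d$ with probability at most
$$\binom{\mu8^{j^2}}r8^{-j^2r}\le(e\mu/r)^r\le2^{-10\mu j}.$$
Except with probability $2^{-\mu j}\le2^{-L}$, these boxes therefore form a fraction at most $10j2^{-j}$ of every tree.

If $j>L$, the probability that any box with $d_g=d$ is broken is at most $8^{L^2-j^2}\le8^{-j}$. These probabilities sum to at most $2^{-L}$.

Outside an event of probability $(L+1)2^{-L}$, the average of $f$ on every tree is thus at most
$$\sum_{d\ge1}2^{7d}\cdot200d\cdot2^{-20d}<\tfrac12 .$$
This proves the lemma. ⋆
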